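# Recursive Utility with Investment Losses: A Present-Value Test with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive utility with gain-loss utility of either sign on an arbitrary filtered probability space. The elasticity of intertemporal substitution $1/\rho$ and the relative risk aversion degree $\gamma$ are arbitrary positive constants. We fix a solution of the model without losses that satisfies a transversality condition, and consider utility processes bounded by a multiple of it. Let $p=\max(\rho,\gamma)$. A utility process exists if the present value of losses, at loss-free prices, never exceeds the fraction $p^{p/(1-p)}$ of wealth, and only if it never exceeds wealth. At most one utility process always retains the fraction $p^{1/(1-p)}$ of the loss-free continuation value, and there is one under our sufficient condition. Both fractions equal $1/e$ when $p=1$, and none of the constants can be improved uniformly over economies and discount factors. When the sufficient condition holds strictly, finite-horizon models with terminal values in an explicit range converge at an explicit rate. We also prove a verification theorem for portfolio selection over all adapted strategies. It assumes that the loss-free value per unit of wealth is bounded and bounded away from zero, and that the cost of losses stays below an explicit threshold.

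## 1 Introduction

In the model of narrow framing of Barberis, Huang and Thaler (2006) and Barberis and Huang (2009), an investor cares about the gains and losses on individual assets as well as about consumption. Her utility follows the recursion of Kreps and Porteus (1978) and Epstein and Zin (1989), with a gain-loss term added to the certainty equivalent of future utility. The model explains aversion to small gambles and reluctance to hold stocks because loss aversion makes this term negative.

Guo and He (2021a) showed that a negative term can also leave utility undefined. Even with one market state, the recursion can have no solution or two. For finite-state Markov chains they give a sufficient condition for existence and uniqueness. As they observe, however, it fails for every negative gain-loss term, however small, when $\rho\ge1$, $\gamma\ge1$, and the transition matrix is positive. Here $1/\rho$ is the elasticity of intertemporal substitution (EIS) and $\gamma$ is the relative risk aversion degree (RRAD). They give no result for negative gain-loss utility on other state spaces.

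We ask how much loss the model can absorb and which solution then represents the agent. We impose no Markov structure and no bound on consumption growth.

Our starting point is a solution of the recursion with the losses removed. We call it the *benchmark* and require a transversality condition of it. A *utility process* is a solution with losses that is bounded by a constant multiple of the benchmark. When the EIS is below one, the natural benchmark dominates every solution, so this bound excludes nothing. Let $\bar\lambda$ be the supremum, over dates and events, of the present value of losses divided by wealth, both computed at benchmark prices. Given the benchmark, this is a linear calculation. With $p=\max(\rho,\gamma)$, Theorem 1 shows that

$$
\bar\lambda\le p^{p/(1-p)}\quad\Longrightarrow\quad\text{a utility process exists}\quad\Longrightarrow\quad\bar\lambda\le1 .
$$

Hence the model tolerates some positive weight on losses if and only if $\bar\lambda$ is finite. The largest such weight is determined up to a factor that depends only on $p$.

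Both constants are best possible. The gap between them narrows when the present-value ratio varies little. If there are no gains and $\gamma\ge\rho$, the gap vanishes as the ratio becomes constant (Theorem 2 and Section 4.3).

A second constant governs uniqueness. At most one utility process keeps its continuation value at or above $p^{1/(1-p)}$ times that of the benchmark, and our sufficient condition produces one. When the condition holds strictly, finite-horizon models converge to this process at an explicit rate, from an explicit range of terminal values (Theorem 3). We also treat every weight on losses below the critical one. Among utility processes whose continuation values are comparable to those of the benchmark, exactly one is compatible with the requirement that larger losses do not raise utility (Theorem 4).

Finally, we consider portfolio selection in non-Markovian markets whose loss-free value per unit of wealth is bounded and bounded away from zero. Suppose that a solution of the dynamic programming equation has continuation values below the loss-free ones and uniformly above $p^{1/(1-p)}$ times them. Then any strategy that attains the maximum in the equation is optimal among all adapted strategies, utility per unit of wealth being required to be bounded (Theorem 5).

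Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the results on utility processes and Section 5 those on portfolio selection. Section 6 concludes, and the Appendix contains the proofs.

## 2 Literature Review

Without gain-loss utility, Epstein and Zin (1989) and Marinacci and Montrucchio (2010) construct recursive utility under boundedness conditions. Hansen and Scheinkman (2012) and Borovička and Stachurski (2020) use spectral conditions in Markovian models. Christensen (2022) and Montrucchio and Stanca (2026) allow unbounded states or consumption. These papers supply benchmarks, and our change of measure is in the spirit of Hansen and Scheinkman's.

The closest work is Guo and He (2021a). Besides the results described above, they treat nonnegative gain-loss utility on finite state spaces and, for some parameters, on general ones. Their non-Markovian result requires nonnegative gain-loss utility and $\rho=\gamma=1$. Ren and Stachurski (2018) and O'Neil (2020) also study narrow framing, again with a nonnegative term. Guo and He (2021b) accommodate a negative term by changing the preference model. We keep the original model.

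Our methods have three mathematical precedents.

- Hille (1948) showed that $u''+fu=0$, with $f\ge0$, is nonoscillatory if $\limsup_t t\int_t^\infty f<1/4$. Conversely, nonoscillation forces this upper limit to be at most $1$ and the lower limit to be at most $1/4$. Theorem 1 has the same pattern, and the same constants when $\rho=\gamma=2$. Došlý and Řehák (2005) give half-linear versions.
- The condition $\bar\lambda<\infty$ is of Carleson type. For $p>1$, the reciprocal of our constant is the sharp constant of the martingale Carleson embedding theorem with exponent $p/(p-1)$; see Lai (2014). Our comparison principle uses the Bellman function method of that literature (Nazarov and Treil, 1996). The function we need must be compatible with three different power means at once, and we construct it in Lemma 3.
- A critical parameter with a distinguished monotone branch of solutions, as in Theorem 4, is familiar from nonlinear eigenvalue problems (Crandall and Rabinowitz, 1975).

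The proofs do not invoke any of these results.

## 3 Model and Examples

### 3.1 Model

Fix a filtered probability space, $\beta\in(0,1)$, and $\rho,\gamma>0$. Processes are adapted, and relations between random variables hold almost surely. For a process, $\sup$ and $\inf$ denote essential bounds over all dates. Let

$$
H(c,z)=\big[(1-\beta)c^{1-\rho}+\beta z^{1-\rho}\big]^{\frac1{1-\rho}},\qquad \mathcal M_t(X)=\big(\mathbb E_t[X^{1-\gamma}]\big)^{\frac1{1-\gamma}} .
$$

We read these as $c^{1-\beta}z^\beta$ when $\rho=1$ and $\exp\mathbb E_t[\ln X]$ when $\gamma=1$, with the usual limiting conventions at zero.

Given finite processes of consumption $C_t>0$, utility of gains $G_t\ge0$, and disutility of losses $L_t\ge0$, we seek finite solutions of

$$
U_t=H(C_t,Z_t),\qquad Z_t=\mathcal M_t(U_{t+1})+G_t-L_t\ge0,\qquad t=0,1,\dots \tag{1}
$$

We call $Z_t$ the *continuation value*. Any gain-loss term can be written as $G_t-L_t$, for instance by taking its positive and negative parts. In Barberis and Huang's model the term is $\sum_i b_i\mathbb E_t[X_{i,t+1}^+-kX_{i,t+1}^-]$, where $X_{i,t+1}$ is the excess payoff on asset $i$ and $k$ measures loss aversion.

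The *loss-free equation* is (1) with $L\equiv0$. We call a solution $(U^0,Z^0)$ of it *positive* if $0<\mathcal M_t(U^0_{t+1})<\infty$ for all $t$. For such a solution, set

$$
w_t=\beta\Big(\frac{Z_t^0}{U_t^0}\Big)^{1-\rho}\in(0,1),\qquad s_t=\frac{\mathcal M_t(U^0_{t+1})}{Z^0_t}\in(0,1],\qquad \ell_t=\frac{L_t}{Z^0_t}.
$$

For $\mathcal F_{t+1}$-measurable $\xi$, define

$$
\tilde{\mathbb E}_t[\xi]=\mathbb E_t\Big[\Big(\frac{U^0_{t+1}}{\mathcal M_t(U^0_{t+1})}\Big)^{1-\gamma}\xi\Big],\qquad \mathbb D_t\xi=s_t\,\tilde{\mathbb E}_t[w_{t+1}\xi].
$$

Write $\mathbb D_{t,N}=\mathbb D_t\cdots\mathbb D_{N-1}$, with $\mathbb D_{t,t}$ the identity, and put

$$
h_{t,N}=\mathbb D_{t,N}1,\qquad \lambda_t=\sum_{j\ge t}\mathbb D_{t,j}\ell_j=\ell_t+\mathbb D_t\lambda_{t+1}\in[0,\infty].
$$

These quantities are prices. Let $S$ be the stochastic discount factor of the loss-free agent, and let $e_t$ be her price for one unit of continuation value:

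$$
\frac{S_{t+1}}{S_t}=\beta\Big(\frac{C_{t+1}}{C_t}\Big)^{-\rho}\Big(\frac{U^0_{t+1}}{Z^0_t}\Big)^{\rho}\Big(\frac{U^0_{t+1}}{\mathcal M_t(U^0_{t+1})}\Big)^{-\gamma},\qquad e_t=\frac{\beta}{1-\beta}\Big(\frac{C_t}{Z_t^0}\Big)^\rho .
$$

With $P_t=e_tZ_t^0$, substitution gives $\mathbb D_t\xi=\mathbb E_t[S_{t+1}P_{t+1}\xi]/(S_tP_t)$. Therefore

$$
\lambda_t=\frac1{P_t}\,\mathbb E_t\sum_{j\ge t}\frac{S_j}{S_t}e_jL_j,\qquad h_{t,N}=\frac{\mathbb E_t[S_NP_N]}{S_tP_t}.
$$

**Assumption 1.** A positive loss-free solution $(U^0,Z^0)$, the *benchmark*, is given, and $h_{t,N}\to0$ as $N\to\infty$ for each $t$.

Under this transversality condition, $P_t$ is the agent's wealth after consumption, that is, the value of her remaining consumption and gains. So $\lambda_t$ is the present value of losses per unit of wealth. The next result shows that the assumption is mild.

**Proposition 1.**

(i) *A positive loss-free solution $U^0$ satisfies Assumption 1 if and only if no other loss-free solution lies between two positive constant multiples of $U^0$. This is always the case when $\rho=1$.*

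(ii) *Suppose $0<\mathcal M_t(C_{t+1})<\infty$ for all $t$ and a positive loss-free solution exists. If $\rho<1$, there is a least loss-free solution, and it satisfies Assumption 1. If $\rho>1$, there is a greatest one; it satisfies Assumption 1 and dominates every solution of (1).*

A *utility process* is a solution of (1) such that $U\le aU^0$ for some constant $a$. Our conditions involve the two numbers

$$
\bar\lambda=\sup\lambda_t,\qquad \underline\lambda=\inf\,\min\{w_t\lambda_t,\ \lambda_t-\ell_t\}.
$$

The second is the lowest level of the present-value ratio, adjusted for one period of consumption or losses.

### 3.2 Examples

**Example 1 (finite state space).** Let $C\equiv1$ and $G\equiv0$, so that $U^0=Z^0=1$ and $w_t=\beta$. Suppose the loss is a function $\ell$ of a finite Markov chain with transition matrix $\mathbf P$. Then the values of $\lambda_t$ are the entries of $(\mathbf I-\beta\mathbf P)^{-1}\ell$.

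**Example 2 (long-run risk).** Let $\rho=1$, $G\equiv0$, and

$$
\ln(C_{t+1}/C_t)=\mu+X_t+\sigma\varepsilon_{t+1},\qquad X_{t+1}=\alpha X_t+\tau\varepsilon'_{t+1},
$$

with independent standard normal shocks, $|\alpha|<1$, and $\tau>0$. There is a benchmark in which $Z_t^0$ is a constant multiple of $C_te^{X_t/(1-\alpha\beta)}$. Suppose $L_t=C_t\,l(X_t)$ with $l\ge0$ continuous. Since $\mathbb D_t1=\beta$, we have $\sup\ell_t\le\bar\lambda\le\sup\ell_t/(1-\beta)$. Thus $\bar\lambda$ is finite exactly when $l(x)e^{-x/(1-\alpha\beta)}$ is bounded.

## 4 Existence, Uniqueness, and Convergence

For $r>0$, define

$$
v_r(x)=\int_x^1u^{-r}\,du,\qquad q_r(x)=x^rv_r(x)=\frac{x-x^r}{r-1},
$$

with $q_1(x)=-x\ln x$. On $[0,1]$ the function $q_r$ is strictly concave and vanishes at both ends. Its maximizer and its maximum are

$$
\zeta_r=r^{1/(1-r)},\qquad K_r=r^{r/(1-r)},\qquad \zeta_1=K_1=1/e .
$$

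Throughout, $p=\max(\rho,\gamma)$.

| $p$ | 0.5 | 1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| $K_p$ (existence) | 0.500 | 0.368 | 0.296 | 0.250 | 0.134 | 0.077 |
| $\zeta_p$ (uniqueness) | 0.250 | 0.368 | 0.444 | 0.500 | 0.669 | 0.774 |

### 4.1 Existence

**Theorem 1.** *Let Assumption 1 hold.*

(i) *Every utility process satisfies $Z_t\le(1-\lambda_t)Z_t^0$. If one exists, then $\bar\lambda\le1$ and there is a greatest utility process $(\bar U,\bar Z)$.*

(ii) *If $\bar\lambda\le K_p$, a utility process exists. More precisely, let $y\in(0,1]$ satisfy $\bar\lambda\le q_p(y)$, and define $\chi_t\in[y,1]$ by*

$$
v_p(\chi_t)=v_p(y)-y^{-p}(\bar\lambda-\lambda_t). \tag{2}
$$

*Then $\bar Z_t\ge\chi_tZ^0_t$.*

(iii) *If $G\equiv0$ and a utility process exists, then $\underline\lambda\le K_{\min(\rho,\gamma)}$.*

When $\rho=\gamma$, the constants in (ii) and (iii) coincide. For instance, take Example 1 with $\rho=\gamma=2$, $\beta=0.96$, and transition rows $(0.6,0.4)$ and $(0.2,0.8)$. Let a loss $\ell$ occur in the second state only. The condition of Guo and He (2021a) fails for every $\ell>0$. Here $\bar\lambda\approx17.21\,\ell$ and $\underline\lambda\approx14.96\,\ell$. So utility exists for $\ell\le0.0145$ and does not exist for $\ell\ge0.0168$.

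When $\gamma>\rho$, we can separate the level of $\lambda_t$, on which the EIS acts, from its fluctuation, on which the RRAD acts. For $a\ge0$, let

$$
K_{\rho,\gamma}(a)=\max_{Y,\sigma\in[0,1]}\Big\{Yq_\gamma(\sigma)+\min\big(a,\ \sigma^\gamma q_\rho(Y)\big)\Big\}.
$$

This function is nondecreasing, and $K_{\rho,\gamma}(0)=K_\gamma$.

**Theorem 2.** *Let Assumption 1 hold and let $\gamma>\rho$. If $\bar\lambda\le K_{\rho,\gamma}(\underline\lambda)$, a utility process exists.*

### 4.2 Uniqueness and Convergence

The *$N$-period model* is (1) for $t<N$, solved backward from a given $\mathcal F_N$-measurable terminal value $Z_N^N$. We denote its continuation values by $Z^N_t$. For $y\in(\zeta_p,1)$, put $\epsilon(y)=-q_p'(y)$, which lies in $(0,1)$.

**Theorem 3.** *Let Assumption 1 hold.*

(i) *A utility process with $Z\ge\zeta_pZ^0$ is the greatest utility process. Hence there is at most one such process, and there is exactly one if $\bar\lambda\le K_p$.*

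(ii) *Suppose a utility process exists and $\bar Z_N\le Z^N_N\le aZ_N^0$ for a constant $a$ and all $N$. Then the $N$-period models are well defined and $Z^N_t\to\bar Z_t$ for each $t$.*

(iii) *Suppose $\bar\lambda<K_p$. Take $y\in(\zeta_p,1)$ with $\bar\lambda\le q_p(y)$, and define $\chi$ by (2). If $\chi_NZ_N^0\le Z_N^N\le Z_N^0$, then the $N$-period model is well defined and*

$$
|Z_t^N-\bar Z_t|\le(1-y)\,h_{t,N}^{\epsilon(y)}\,Z_t^0,\qquad t\le N .
$$

Part (i) identifies a computed solution without reference to any other solution. When $\rho=\gamma=2$, it suffices to check that losses never remove more than half of the continuation value. In part (iii), the error is a power of the share of wealth that lies beyond the horizon. It decays geometrically whenever $\sup w_t<1$.

### 4.3 The Critical Weight on Losses

We now replace $L$ by $bL$, with $b\ge0$, and keep $G$ fixed. The numbers $\bar\lambda$ and $\underline\lambda$ still refer to $L$.

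**Theorem 4.** *Let Assumption 1 hold and let $\bar\lambda\in(0,\infty]$.*

(i) *The weights $b$ for which a utility process exists form an interval $[0,b^*]$, and*

$$
K_p/\bar\lambda\le b^*\le1/\bar\lambda .
$$

*In particular, $b^*>0$ if and only if $\bar\lambda<\infty$.*

(ii) *For each $b<b^*$, exactly one utility process has both of the following properties: $\inf Z_t/Z_t^0>0$, and it dominates some utility process for some weight $b'>b$. This process is the greatest one.*

Thus any other utility process with $\inf Z_t/Z_t^0>0$ has a perverse feature. Every increase in the weight on losses raises utility at some date with positive probability, whichever utility process is selected for the new weight.

In Example 2, some positive weight is possible exactly when $l(x)e^{-x/(1-\alpha\beta)}$ is bounded. Losses proportional to consumption therefore admit no utility process for that benchmark, however small their weight.

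The bounds on $b^*$ become exact when $\lambda_t$ is nearly constant. Let $G\equiv0$ and $\gamma\ge\rho$, and consider economies with $0<\bar\lambda<\infty$. Then

$$
b^*\bar\lambda\to K_\rho\quad\text{as}\quad\underline\lambda/\bar\lambda\to1,
$$

uniformly over economies and discount factors. The upper bound is Theorem 1(iii). For $\gamma=\rho$, the lower bound is Theorem 1(ii). For $\gamma>\rho$, fix $\lambda\in(0,K_\rho)$ and $\sigma<1$ with $\sigma^\gamma K_\rho\ge\lambda$. Then $K_{\rho,\gamma}(a)\ge a+\zeta_\rho q_\gamma(\sigma)$ for $a\le\lambda$. So Theorem 2 applies to $b=\lambda/\bar\lambda$ once $\underline\lambda/\bar\lambda$ is close enough to one.

### 4.4 Sharpness of the Constants

Call an instance of Example 1 with two states, and any $\beta\in(0,1)$, a *two-state economy*.

**Proposition 2.** *Fix $\rho,\gamma>0$.*

(i) *For each $\lambda>K_p$, some two-state economy has $\bar\lambda=\lambda$ and no utility process.*

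(ii) *For each $\lambda\in[0,1]$, some two-state economy has $\bar\lambda=\lambda$ and a utility process.*

(iii) *For each $y\in(0,\zeta_p)$, some two-state economy has $\bar\lambda<K_p$ and two utility processes with $Z\ge yZ^0$.*

(iv) *Let $\gamma>\rho$, $0\le a<\lambda$, and $\lambda>K_{\rho,\gamma}(a)$. There are two-state economies with no utility process and with $(\underline\lambda,\bar\lambda)$ arbitrarily close to $(a,\lambda)$.*

In particular, $\bar\lambda$ alone cannot decide existence when $K_p<\bar\lambda\le1$.

## 5 Portfolio Selection and Dynamic Programming Equation

### 5.1 Model

At time $t$ the agent chooses an $\mathcal F_t$-measurable consumption propensity $c_t\in(0,1)$ and a portfolio $\theta_t$ from a nonempty set $\Theta_t$ of $\mathcal F_t$-measurable portfolios. Each $\theta\in\Theta_t$ has an $\mathcal F_{t+1}$-measurable gross return $R^\theta_{t+1}>0$ with $0<\mathcal M_t(R^\theta_{t+1})<\infty$. It also has finite $\mathcal F_t$-measurable gain and loss terms $g^\theta_t,l^\theta_t\ge0$ per dollar invested. Starting from $W_0>0$, a strategy determines

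$$
W_{t+1}=(1-c_t)W_tR^{\theta_t}_{t+1},\quad C_t=c_tW_t,\quad G_t=(1-c_t)W_tg_t^{\theta_t},\quad L_t=(1-c_t)W_tl_t^{\theta_t}.
$$

For $\psi>0$, let $\phi(\psi)=\max_{0<c<1}H(c,(1-c)\psi)$. The maximizer is

$$
c(\psi)=\big[1+(\beta/(1-\beta))^{1/\rho}\psi^{(1-\rho)/\rho}\big]^{-1}.
$$

The dynamic programming equation for the continuation value per dollar invested is

$$
\Psi_t=\mathbb W_t\Psi_{t+1}:=\operatorname*{ess\,sup}_{\theta\in\Theta_t}\Big\{\mathcal M_t\big(R^\theta_{t+1}\phi(\Psi_{t+1})\big)+g^\theta_t-l^\theta_t\Big\}. \tag{3}
$$

**Assumption 2.** With every $l^\theta_t$ replaced by zero, (3) has a solution $\Psi^0$ that takes values in a compact subset of $(0,\infty)$.

### 5.2 Dynamic Programming

**Theorem 5.** *Let Assumption 2 hold. Suppose that one of the following holds for some $y\in(\zeta_p,1)$:*

(a) *Equation (3) has a solution between $y\Psi^0$ and $\Psi^0$.*

(b) *Portfolios $\theta^0_t$ attain the suprema for $\Psi^0$, and the strategy $(c(\Psi^0_t),\theta_t^0)$, with benchmark $\phi(\Psi_t^0)W_t$, has $\bar\lambda\le q_p(y)$.*

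(c) *Each $\Theta_t$ contains portfolios with $l_t^\theta=0$, and (3) restricted to these portfolios has a solution between $y\Psi^0$ and $\Psi^0$.*

*Then:*

(i) *Equation (3) has exactly one solution $\Psi$ between $y\Psi^0$ and $\Psi^0$. There is a constant $\bar w<1$ such that backward iteration of (3) from $\Psi^N_N=\Psi^0_N$ satisfies*

$$
0\le\Psi_t^N-\Psi_t\le(1-y)\,\bar w^{\,\epsilon(y)(N-t)}\,\Psi^0_t .
$$

*Under (c), $\Psi$ is the only solution of (3) with values in a compact subset of $(0,\infty)$.*

(ii) *For every strategy, every solution of (1) with $\sup U_t/W_t<\infty$ satisfies $U_t\le\phi(\Psi_t)W_t$. If portfolios $\theta^*_t$ attain the suprema in (3), then $U_t=\phi(\Psi_t)W_t$ solves (1) for the strategy $(c(\Psi_t),\theta_t^*)$.*

Accordingly, the last strategy is optimal when each strategy is evaluated by the best of its solutions with $U/W$ bounded. Competing strategies need not satisfy any condition on their losses. Condition (b) tests a single strategy. Condition (c) does not involve the size of the losses, so it covers every degree of loss aversion at once.

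## 6 Conclusion

Relative to a loss-free benchmark that satisfies transversality, the amount of loss that recursive utility can absorb is measured by a present value, up to a factor that depends only on $\max(\rho,\gamma)$. The same parameter determines a range of continuation values in which the utility process is unique. Two-state economies show that the constants cannot be improved. We have not studied solutions that outgrow the benchmark, which can occur when $\rho\le1$, and we do not claim that the threshold in Theorem 5 is optimal for portfolio problems.

## Appendix A Proofs

### A.1 Preliminaries

Extend the definition of $v_r$ to $r=0$. For $r\ge0$ and a bounded random variable $X\ge0$, let $M_r(X)=v_r^{-1}(\mathbb E\,v_r(X))$, the power mean of order $1-r$. It is increasing, concave, and positively homogeneous in $X$, and nonincreasing in $r$.

If $X$ is bounded away from zero and $m=M_r(X)$, then for bounded $X'\ge0$,

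$$
\mathbb E[(m/X)^rX]=m,\qquad M_r(X')-m\le\mathbb E[(m/X)^r(X'-X)]. \tag{4}
$$

The inequality is $M_r\le M_0$, applied to $X'/X$ under the probability with density $(X/m)^{1-r}$. These facts, and Lemma 3 below, hold equally for conditional expectations.

Write $M_r[w,x]$ for the mean of a variable that equals $x$ with probability $w$ and $1$ otherwise. Thus $v_r(M_r[w,x])=w\,v_r(x)$. Let $\tilde M_t$ be $M_\gamma$ computed with $\tilde{\mathbb E}_t$. By homogeneity,

$$
H(C_t,zZ_t^0)=U_t^0M_\rho[w_t,z],\qquad\mathcal M_t(xU^0_{t+1})=\mathcal M_t(U^0_{t+1})\tilde M_t(x).
$$

Setting $z=Z/Z^0$, we see that utility processes correspond, with order preserved, to bounded nonnegative solutions of

$$
z_t=\mathbb T_tz_{t+1}-\ell_t,\qquad\mathbb T_t\xi:=M_0\big[s_t,\ \tilde M_t\big(M_\rho[w_{t+1},\xi]\big)\big]. \tag{5}
$$

A *subsolution* is a bounded nonnegative process that satisfies (5) with $\le$. A *supersolution* satisfies it with $\ge$.

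The operator $\mathbb T_t$ is increasing and concave, and for a constant $a\ge0$, $\mathbb T_ta$ lies between $a$ and $1$. By monotone convergence, $\mathbb T_t$ is continuous along bounded decreasing sequences, and along bounded increasing sequences that are bounded away from zero.

**Lemma 1.** *For any positive loss-free solution and bounded $\mathcal F_{t+1}$-measurable $\xi\ge0$:*

(a) $\mathbb T_t\xi-1\le\mathbb D_t(\xi-1)$.

(b) *If $\xi$ is bounded away from zero, then $v_p(\mathbb T_t\xi)\le\mathbb D_tv_p(\xi)$.*

(c) *If $G\equiv0$, $\xi\le1$, and $r=\min(\rho,\gamma)$, then $v_r(\mathbb T_t\xi)\ge\mathbb D_tv_r(\xi)$ in $[0,\infty]$.*

*Proof.* Replacing all three means in (5) by $M_r$ gives $v_r^{-1}(\mathbb D_tv_r(\xi))$. The replacement raises the value when $r=0$ and lowers it when $r=p$. When $G\equiv0$, we have $s_t=1$, so the outer mean is trivial and $r=\min(\rho,\gamma)$ raises the value. Since $v_r$ is decreasing and $v_0(x)=1-x$, the three claims follow. $\square$

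**Lemma 2.** *Let Assumption 1 hold. Every subsolution satisfies $z_t\le1-\lambda_t$. If a subsolution exists, then (5) has a solution $\bar z$ that dominates all subsolutions. In that case, for each constant $a\ge1$, the backward iterates from $z^N_N=a$ are nonnegative and decrease to $\bar z$.*

*Proof.* By Lemma 1(a), a subsolution satisfies $1-z_t\ge\ell_t+\mathbb D_t(1-z_{t+1})$. Hence

$$
1-z_t\ge\sum_{j=t}^{N-1}\mathbb D_{t,j}\ell_j-h_{t,N}\sup z .
$$

Letting $N\to\infty$ proves the first claim. Since $z\le1\le a$ and $\mathbb T_Na\le a$, backward induction gives $z_t\le z_t^{N+1}\le z_t^N\le a$. The limit solves (5) and dominates every subsolution, so it does not depend on $a$. $\square$

The next lemma is the main tool for uniqueness. Fix $y\in(\zeta_p,1)$ and write $v=v_p$, $q=q_p$, and $\epsilon=\epsilon(y)$. Let $k=1/\epsilon$ and $k'=1/(1-\epsilon)$, which are conjugate exponents. For $x\in[y,1)$ and $x'\le1$, define

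$$
\omega(x)=x^{-pk}v(x)^{1-k},\qquad B(x,x')=\omega(x)\big((x'-x)^+\big)^k,\qquad B(1,x')=0 .
$$

**Lemma 3.**

(a) *The function $\omega$ is nondecreasing. The function $B$ is nonincreasing in $x$ and nondecreasing in $x'$, and*

$$
\omega(y)\big((x'-x)^+\big)^k\le B(x,x')\le\omega(y)(1-y)^k. \tag{6}
$$

(b) *If $r\in[0,p]$, $y\le X\le1$, and $0\le X'\le1$, then $B(M_r(X),M_r(X'))\le\mathbb E\,B(X,X')$.*

(c) *Let $x,m\in[y,1]$, $\alpha,m'\in[0,1]$, and $\ell\ge0$. If $x\ge\alpha m-\ell$ and $x'\le\alpha m'-\ell$, then $B(x,x')\le B(m,m')$.*

*Proof.* Let $J(x)=q(x)/x$. It is nonnegative and decreasing, and $q'=pJ-1$. Therefore $pJ\le1-\epsilon$ on $[y,1]$.

(a) Differentiation gives

$$
\frac{\omega'}{\omega}=\frac kq\,(1-\epsilon-pJ)=\frac kq\,(-\epsilon-q')\ge0 .
$$

Concavity of $q$ gives $0=q(1)\le q(x)+q'(x)(1-x)$. So for $x<x'\le1$,

$$
\frac{\omega'(x)}{\omega(x)}\le\frac{k}{1-x}\le\frac{k}{x'-x}.
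$$

This says that $\partial_xB\le0$ for $x<x'$, while $B=0$ for $x\ge x'$. The remaining claims follow.

(b) Put $a=(p-r)k'$ and $g(x)=x^av(x)$. The derivative of $g$ with respect to the increasing variable $-v_r(x)$ is

$$
x^rg'(x)=-x^{(p-r)(k'-1)}\big(1-aJ(x)\big).
$$

On $[y,1]$ we have $aJ\le pk'J\le1$. The two factors after the minus sign are therefore nonnegative and nondecreasing. So $g$ is a concave function of $-v_r$, and Jensen's inequality gives $\mathbb E\,g(X)\le g(m)$, where $m=M_r(X)$.

We may assume $m<1$. From the definitions,

$$
X^{-r}(X'-X)^+=B(X,X')^{1/k}g(X)^{1/k'},
$$

both sides being zero where $X=1$. By (4) and Hölder's inequality,

$$
(M_r(X')-m)^+\le m^rg(m)^{1/k'}\big(\mathbb E\,B(X,X')\big)^{1/k}=\omega(m)^{-1/k}\big(\mathbb E\,B(X,X')\big)^{1/k}.
$$

(c) The hypotheses give $x'\le m'$ and $(x'-x)^+\le(m'-m)^+$. If $x\ge m$, use the monotonicity of $B$. If $x<m<1$, use $\omega(x)\le\omega(m)$. If $m=1$, both sides vanish. $\square$

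**Lemma 4.** *Let $y\in(\zeta_p,1)$. On the dates $t,\dots,N$, let $z$ be a supersolution with values in $[y,1]$ and $z'$ a subsolution with values in $[0,1]$. Then $z'_t-z_t\le(1-y)h_{t,N}^{\epsilon(y)}$.*

*Proof.* Apply Lemma 3(c) with $\alpha=1$, and then Lemma 3(b) with $r=0$, $r=\gamma$, and $r=\rho$. As $B(1,1)=0$, this gives

$$
B(z_j,z'_j)\le B(\mathbb T_jz_{j+1},\mathbb T_jz'_{j+1})\le\mathbb D_jB(z_{j+1},z'_{j+1}).
$$

Iterate from $t$ to $N$ and use both bounds in (6). $\square$

### A.2 Proofs for Sections 3 and 4

*Proof of Proposition 1.* (i) Take $\ell\equiv0$. Suppose Assumption 1 holds and $z$ solves (5) with values in $[1/a,a]$. Iterating Lemma 1(a) and (b) gives $z_t-1\le(a-1)h_{t,N}$ and $v_p(z_t)\le v_p(1/a)h_{t,N}$. Hence $z\equiv1$.

Conversely, suppose that the decreasing limit of $h_{t,N}$ is positive on an event $E$ of positive probability. The iterates from $z_N^N=1/2$ increase to a solution with values in $[1/2,1]$. They satisfy $z^N_t\le1-h_{t,N}/2$, so the solution is below $1$ on $E$. The iterates from $z^N_N=2$ decrease to a solution with values in $[1,2]$. They satisfy $v_p(z_t^N)\le v_p(2)h_{t,N}$ with $v_p(2)<0$, so this solution exceeds $1$ on $E$. In particular, $U^0$ is then neither the least nor the greatest solution.

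When $\rho=1$, we have $h_{t,N}\le\beta^{N-t}$.

(ii) Iterate the loss-free equation backward from $U_N=(1-\beta)^{1/(1-\rho)}C_N$. This value is the infimum of $H(C_N,\cdot)$ if $\rho<1$ and its supremum if $\rho>1$. In the first case the iterates increase with $N$ and lie below every loss-free solution. In the second they decrease and lie above every solution of (1), with or without losses.

In both cases the iterates lie between $(1-\beta)^{1/(1-\rho)}C$ and the given positive solution. By conditional dominated convergence, their limit is a positive loss-free solution. It is the least or the greatest one, so it satisfies Assumption 1 by the proof of (i). $\square$

*Proof of Theorem 1.* Part (i) follows from Lemma 2.

(ii) We have $v_p(\chi_t)=a+y^{-p}\lambda_t$, where $a=y^{-p}(q_p(y)-\bar\lambda)\ge0$. This lies in $[0,v_p(y)]$, so $\chi_t\in[y,1]$. Let $n_t=\mathbb T_t\chi_{t+1}$. By Lemma 1(b),

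$$
v_p(n_t)\le a+y^{-p}(\lambda_t-\ell_t)=v_p(\chi_t)-y^{-p}\ell_t .
$$

Hence $n_t\ge\chi_t\ge y$, and

$$
y^{-p}\ell_t\le\int_{\chi_t}^{n_t}u^{-p}\,du\le y^{-p}(n_t-\chi_t).
$$

So $\chi$ is a subsolution, and Lemma 2 applies.

(iii) Let $z$ be a bounded nonnegative solution of (5), and let $r=\min(\rho,\gamma)$. Put $n_t=\mathbb T_tz_{t+1}=z_t+\ell_t$ and $Y=\sup n_t\le1$. If $Y=0$, then $\ell\equiv0$ and the claim is trivial. Otherwise Lemma 1(c) gives

$$
v_r(z_t)\ge Y^{-r}\ell_t+v_r(n_t)\ge Y^{-r}\ell_t+\mathbb D_tv_r(z_{t+1}).
$$

All terms are nonnegative, so iteration yields $v_r(z_t)\ge Y^{-r}\lambda_t$. Using Lemma 1(c) again,

$$
v_r(n_t)\ge Y^{-r}(\lambda_t-\ell_t)\ge Y^{-r}\underline\lambda .
$$

Taking the infimum gives $v_r(Y)\ge Y^{-r}\underline\lambda$, that is, $\underline\lambda\le q_r(Y)\le K_r$. $\square$

*Proof of Theorem 2.* Let $(Y,\sigma)$ attain $K_{\rho,\gamma}(\underline\lambda)$. Both are positive, because the maximum is positive. Put

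$$
y=\sigma Y,\qquad a=\min\{\underline\lambda,\ \sigma^\gamma q_\rho(Y)\},\qquad I=[a,\ a+Yq_\gamma(\sigma)].
$$

The interval $I$ contains $\lambda_t$, $w_t\lambda_t$, $\mu_t:=\tilde{\mathbb E}_t[w_{t+1}\lambda_{t+1}]$, and $s_t\mu_t=\lambda_t-\ell_t$. Define $\varphi$ on $I$ by

$$
v_\gamma(\varphi(u))=v_\gamma(Y)+y^{-\gamma}(u-a).
$$

Since $y^\gamma(v_\gamma(y)-v_\gamma(Y))=Yq_\gamma(\sigma)$, the function $\varphi$ decreases from $Y$ to $y$. Moreover $-\varphi'=(\varphi/y)^\gamma\ge1$.

Because $\gamma>\rho$,

$$
\varphi(u)^{\rho-\gamma}v_\rho(\varphi(u))\ge Y^{\rho-\gamma}v_\rho(Y)+\int_{\varphi(u)}^Yx^{-\gamma}\,dx\ge y^{-\gamma}a+y^{-\gamma}(u-a)=y^{-\gamma}u .
$$

The derivative of $v_\rho\circ\varphi$ is $y^{-\gamma}\varphi^{\gamma-\rho}$, so this inequality says that $v_\rho(\varphi(u))/u$ is nonincreasing. Consequently,

$$
M_0[w,\varphi(u)]\ge M_\rho[w,\varphi(u)]\ge\varphi(wu)\qquad\text{for }w\in(0,1]\text{ and }u,wu\in I. \tag{7}
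$$

The case $u=0$ is immediate.

Apply (7) to the inner and outer means in (5). For the middle mean, use the fact that $v_\gamma\circ\varphi$ is affine. We obtain

$$
\mathbb T_t\varphi(\lambda_{t+1})\ge M_0[s_t,\varphi(\mu_t)]\ge\varphi(\lambda_t-\ell_t)\ge\varphi(\lambda_t)+\ell_t .
$$

Thus $\varphi(\lambda_t)$ is a subsolution, and Lemma 2 applies. $\square$

*Proof of Theorem 3.* (i) Let $z$ solve (5) with values in $[\zeta_p,1]$. For $\sigma\in(0,1)$, put $f(x)=M_p[\sigma,x]$. Then $f(1)=1$, $f(x)\ge x$, and

$$
f'(x)=\sigma\Big(\frac{f(x)}x\Big)^p=\frac{q_p(f(x))}{q_p(x)}\le1\qquad\text{on }[\zeta_p,1).
$$

For $r\in[0,p]$, the derivative of $-v_r(f(x))$ with respect to $-v_r(x)$ is $\sigma(f(x)/x)^{p-r}$, which is nonincreasing. By Jensen's inequality, $M_r(f(X))\le f(M_r(X))$. Applying this to each of the three means gives

$$
\mathbb T_tf(z_{t+1})\le f(\mathbb T_tz_{t+1})=f(z_t+\ell_t)\le f(z_t)+\ell_t .
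$$

So $f(z)$ is a supersolution with values in $[f(\zeta_p),1]$, and $f(\zeta_p)\in(\zeta_p,1)$. Lemma 4 and Assumption 1 give $\bar z\le f(z)$. Letting $\sigma\uparrow1$ shows that $z=\bar z$. Existence follows from Theorem 1(ii) with $y=\zeta_p$.

(ii) By monotonicity, the normalized $N$-period solution lies between $\bar z$ and the iterates from the constant $\max(a,1)$. Lemma 2 gives the limit.

(iii) Since $\chi$ is a subsolution, the normalized $N$-period solution stays between $\chi$ and $1$. So does $\bar z$. Apply Lemma 4 in both directions. $\square$

*Proof of Theorem 4.* (i) A solution for a given weight is a subsolution for every smaller weight. So the admissible weights form an interval, and the greatest solution $\bar z^b$ is nonincreasing in $b$. Theorem 1 gives the bounds on the endpoint $b^*$. If $b^*>0$, the decreasing limit of $\bar z^b$ as $b\uparrow b^*$ is a solution for $b^*$.

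(ii) Take $b<b'<b^*$. By concavity, $(b/b')\bar z^{b'}+1-b/b'$ is a subsolution for $b$. Hence $\bar z^b\ge1-b/b'$. Also $\bar z^b\ge\bar z^{b'}$, so $\bar z^b$ has both properties.

Conversely, let $z$ be a solution for $b$ with $0<\delta\le z\le1$, and let $z'\le z$ be a nonnegative solution for some $b'>b$. Put $x_j=M_\rho[w_j,z_j]$ and $m_j=\tilde M_j(x_{j+1})$, both of which lie in $[\delta,1]$. Define

$$
\kappa_{j+1}=\Big(\frac{m_j}{x_{j+1}}\Big)^\gamma\Big(\frac{x_{j+1}}{z_{j+1}}\Big)^\rho,\qquad\mathbb D^z_j\xi=\mathbb D_j(\kappa_{j+1}\xi),
$$

and form the products $\mathbb D^z_{t,N}$ as before. By (4),

$$
\mathbb T_j\xi-\mathbb T_jz_{j+1}\le\mathbb D_j^z(\xi-z_{j+1}). \tag{8}
$$

Taking $\xi=\bar z^b_{j+1}$ and iterating gives $0\le\bar z_t^b-z_t\le\mathbb D^z_{t,N}1$. It therefore suffices to show that $\mathbb D^z_{t,N}1\to0$.

*Step 1.* Taking $\xi=z'_{j+1}$ in (8) gives $z_j-z'_j\ge(b'-b)\ell_j+\mathbb D_j^z(z_{j+1}-z'_{j+1})$. Hence

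$$
\sum_{j\ge t}\mathbb D^z_{t,j}\ell_j\le\frac1{b'-b}.
$$

*Step 2.* The identity in (4) gives $m_j=\tilde{\mathbb E}_j[(m_j/x_{j+1})^\gamma x_{j+1}]$ and $x_j=w_j(x_j/z_j)^\rho z_j+(1-w_j)x_j^\rho$. It follows that

$$
z_j+b\ell_j=\mathbb T_jz_{j+1}\ge s_jm_j\ge\mathbb D^z_j\big[z_{j+1}+\delta^\rho(1-w_{j+1})\big].
$$

Iterate this inequality and use Step 1. We obtain a constant $A$ such that, for all $t\le N$,

$$
\mathbb D^z_{t,N}1\le A,\qquad\sum_{j>t}\mathbb D^z_{t,j}(b\ell_j+1-w_j)\le A .
$$

Set $\Gamma=\sum_{j=t+1}^N(b\ell_j+1-w_j)$. Its $j$th term is $\mathcal F_j$-measurable, so these two bounds give $\mathbb D^z_{t,N}\Gamma\le A^2$.

*Step 3.* We have $m_j\le\mathbb T_jz_{j+1}=z_j+b\ell_j$ and $z_j\le x_j\le z_j+1-w_j$. Therefore

$$
\prod_{j=t+1}^N\kappa_j=\Big(\frac{m_t}{m_N}\Big)^\gamma\prod_{j=t+1}^N\Big(\frac{m_j}{x_j}\Big)^\gamma\Big(\frac{x_j}{z_j}\Big)^\rho\le\delta^{-\gamma}e^{p\Gamma/\delta}.
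$$

Note that $\mathbb D^z_{t,N}\xi=\mathbb D_{t,N}(\xi\prod_{j=t+1}^N\kappa_j)$. Splitting according to whether $\Gamma\le R$, we get, for every $R>0$,

$$
\mathbb D^z_{t,N}1\le\delta^{-\gamma}e^{pR/\delta}h_{t,N}+A^2/R .
$$

Let $N\to\infty$ and then $R\to\infty$. $\square$

*Proof of Proposition 2.* Fix $r>0$ and $z\in(0,1]$. The function $\mu(\eta)=M_r[1-\eta,z]$ satisfies $\mu(0)=z$ and $\mu'=q_r(\mu)/(1-\eta)$. As $q_r$ is bounded and uniformly continuous on $[0,1]$,

$$
M_r[1-\eta,z]=z+\eta\,q_r(z)+o(\eta)\quad\text{as }\eta\downarrow0,\text{ uniformly in }z\in[0,1]. \tag{9}
$$

Label the states $0$ and $1$, and give both positive initial probability. Let the loss be $\ell$ in state $1$ and zero in state $0$. Let $\pi$ be the probability of moving from $1$ to $0$. By Lemma 2, the greatest solution, when it exists, is a function of the state.

(ii) Make state $0$ absorbing, and take $\pi=1$ and $\ell=\lambda$. Then $\bar\lambda=\lambda$, and $z_t=1-\ell_t$ is a solution.

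(i) and (iii). Make state $0$ absorbing. Then $\bar\lambda=\ell/d$, where $d=1-\beta(1-\pi)$. Let

$$
F(z)=M_\gamma\big[1-\pi,\ M_\rho[\beta,z]\big].
$$

Each root in $[0,1]$ of $(F(z)-z)/d=\bar\lambda$ gives a solution equal to $z$ in state $1$ and to $1$ in state $0$. The greatest solution, if there is one, has this form.

If $\rho\ge\gamma$, take $\pi=0$ and $\beta=1-\eta$. If $\gamma>\rho$, take $\pi=\eta$ and $\beta=1-\eta^2$. In both cases (9) shows that $(F(z)-z)/d\to q_p(z)$ uniformly as $\eta\downarrow0$.

Set $\ell=\lambda d$. If $\lambda>K_p$, there is no root for small $\eta$, which proves (i). If $q_p(y)<\lambda<K_p$, then for small $\eta$ there is a root in $(y,\zeta_p)$ and another in $(\zeta_p,1)$, which proves (iii).

(iv) Put $\Delta=\lambda-a$ and $\nu=a/\Delta$. Take $\beta=1-\eta^2$, $\pi=\eta$, and $\ell=\eta\Delta$. Let the chain move from $0$ to $1$ with probability $\nu\eta^2$. In the rest of this proof, subscripts denote states. The equations for the present values reduce to

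$$
\lambda_0=\beta\nu(\lambda_1-\lambda_0),\qquad\eta\lambda_1+\beta(\lambda_1-\lambda_0)=\Delta .
$$

Hence $(\underline\lambda,\bar\lambda)\to(a,\lambda)$ as $\eta\downarrow0$.

Suppose that solutions $(z_0,z_1)\in[0,1]^2$ exist along a sequence $\eta\downarrow0$. By (9),

$$
x_i:=M_\rho[\beta,z_i]=z_i+\eta^2q_\rho(z_i)+o(\eta^2).
$$

In state $1$, the number $z_1+\eta\Delta$ is a mean of $x_0$ and $x_1$, and it exceeds $x_1$ for small $\eta$. So $x_0>x_1$, and the two equations read

$$
z_1+\eta\Delta=x_0M_\gamma[1-\eta,\ x_1/x_0],\qquad z_0=x_0M_\gamma[\nu\eta^2,\ x_1/x_0].
$$

Pass to a subsequence along which $x_0\to Y$ and $x_1/x_0\to\sigma$. The first equation and (9) give $\Delta=Yq_\gamma(\sigma)$, so $Y,\sigma>0$. The second gives

$$
z_0=x_0\big(1-\nu\eta^2v_\gamma(\sigma)\big)+o(\eta^2),
$$

and hence $q_\rho(Y)=\nu Yv_\gamma(\sigma)$. Multiplying by $\sigma^\gamma$ yields $\sigma^\gamma q_\rho(Y)=\nu\Delta=a$. Thus $\lambda=\Delta+a\le K_{\rho,\gamma}(a)$, a contradiction. $\square$

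### A.3 Proof of Theorem 5

For $a>1$, homogeneity and strict monotonicity of $H$ give $\phi(a\psi)<a\phi(\psi)$. By continuity, for each compact $E\subset(0,\infty)$ and each $a>1$, there is $a'\in[1,a)$ such that

$$
\phi(a\psi)\le a'\phi(\psi),\qquad\psi\in E. \tag{10}
$$

*Part One: a contraction estimate.* Let $z\Psi^0$ and $z'\Psi^0$ solve (3) at all dates before $N$, with $z$ and $z'$ taking values in $[y,1]$. At date $t+1\le N$, set

$$
x=\frac{\phi(z_{t+1}\Psi^0_{t+1})}{\phi(\Psi^0_{t+1})},\qquad x'=\frac{\phi(z'_{t+1}\Psi^0_{t+1})}{\phi(\Psi^0_{t+1})}.
$$

Both lie in $[y,1]$. With $c=c(z'_{t+1}\Psi^0_{t+1})$ and $V=H(c,(1-c)\Psi^0_{t+1})$, put

$$
\alpha=\frac{V}{\phi(\Psi^0_{t+1})}\le1,\qquad w=\beta\Big(\frac{(1-c)\Psi^0_{t+1}}{V}\Big)^{1-\rho}.
$$

Assumption 2 confines $(c,\Psi^0_{t+1})$ to a fixed compact subset of $(0,1)\times(0,\infty)$. So $w\le\bar w$ for a constant $\bar w<1$. We have $x'=\alpha M_\rho[w,z'_{t+1}]$ and $x\ge\alpha M_\rho[w,z_{t+1}]$. Lemma 3(c) and (b) give

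$$
B(x,x')\le\bar w\,\|B(z_{t+1},z'_{t+1})\|_\infty=:A .
$$

Now fix $\theta\in\Theta_t$, and put

$$
\mu=\mathcal M_t\big(R_{t+1}^\theta\phi(\Psi^0_{t+1})\big),\qquad\alpha^\theta=\frac{\mu+g^\theta_t}{\Psi_t^0}\le1,\qquad s=\frac{\mu}{\mu+g_t^\theta}.
$$

Let $M^\theta$ be the conditional mean $M_\gamma$ under the density $(R^\theta_{t+1}\phi(\Psi^0_{t+1})/\mu)^{1-\gamma}$. Equation (3) gives

$$
z_t\ge\alpha^\theta M_0[s,M^\theta(x)]-l_t^\theta/\Psi_t^0 .
$$

It also shows that $z'_t$ is the essential supremum over $\theta$ of

$$
\xi^\theta:=\alpha^\theta M_0[s,M^\theta(x')]-l^\theta_t/\Psi_t^0 .
$$

By Lemma 3(c) and (b), $B(z_t,\xi^\theta)\le A$. On $\{z_t<1\}$ this means $\xi^\theta\le z_t+(A/\omega(z_t))^{1/k}$, a bound that passes to the essential supremum. On $\{z_t=1\}$, $B$ vanishes. Hence $B(z_t,z'_t)\le A$. Iterating, and using (6) and symmetry, we obtain

$$
|z_t-z'_t|\le(1-y)\,\bar w^{\,\epsilon(y)(N-t)}. \tag{11}
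$$

*Part Two: existence and uniqueness.* Each of (a), (b), and (c) provides a process $\underline\Psi$ between $y\Psi^0$ and $\Psi^0$ with $\underline\Psi_t\le\mathbb W_t\underline\Psi_{t+1}$. Under (a) or (c), take the given solution. Under (b), the strategy has $\sup w_t<1$ by compactness, so Assumption 1 holds for it. Theorem 1(ii) then gives $y\le\bar z\le1$, and we take $\underline\Psi=\bar z\Psi^0$.

By monotonicity, the iterates $\Psi^N$ decrease in $N$ and lie between $\underline\Psi$ and $\Psi^0$. Let $\Psi$ be their limit. Applying (11) to $\Psi^N$ and $\Psi^{N'}$ and letting $N'\to\infty$ gives the stated rate. In particular, for fixed $t$ there are constants $a_N\downarrow1$ with $\Psi^N_{t+1}\le a_N\Psi_{t+1}$. Therefore

$$
\mathbb W_t\Psi_{t+1}\le\Psi_t^N\le\mathbb W_t\Psi_{t+1}+(a_N-1)\Psi_t^0,
$$

so $\Psi$ solves (3). Uniqueness between $y\Psi^0$ and $\Psi^0$ follows from (11).

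Next, let $\mathbb V_t$ be any operator of the form (3) without losses. Suppose $\Psi'$ and $\Psi''$ take values in a compact subset of $(0,\infty)$, with $\Psi'_t\le\mathbb V_t\Psi'_{t+1}$ and $\Psi''_t\ge\mathbb V_t\Psi''_{t+1}$. Let $a\ge1$ be the least constant such that $\Psi'\le a\Psi''$. If $a>1$, then (10) and $g^\theta_t\ge0$ give $\Psi'\le a'\Psi''$, a contradiction. So $\Psi'\le\Psi''$.

Under (c), apply this comparison first with losses set to zero and then with the restricted sets of portfolios. It places any solution of (3) with values in a compact subset of $(0,\infty)$ below $\Psi^0$ and above the restricted solution. Such a solution therefore equals $\Psi$.

*Part Three: verification.* Take any strategy and a solution of (1) with $U/W$ bounded. Put $\psi_t=Z_t/((1-c_t)W_t)$. Let $a\ge1$ be the least constant such that $U\le a\phi(\Psi^0)W$. Then $\psi\le a\Psi^0$, and so $U\le\phi(a\Psi^0)W$. By (10), $a=1$.

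Hence $\psi_N\le\Psi^0_N$ for every $N$, and backward induction gives $\psi_t\le\Psi_t^N$. Letting $N\to\infty$ yields $\psi_t\le\Psi_t$ and $U_t\le\phi(\Psi_t)W_t$. For the strategy $(c(\Psi_t),\theta_t^*)$, substitution shows that $Z_t=(1-c_t)W_t\Psi_t$ and $U_t=\phi(\Psi_t)W_t$ solve (1). $\square$
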